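# Unbiased Is Not Free: A Sharp Asymptotic Bound for Mini-Batch Losses in Gaussian CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical Correlation Analysis (CCA) and related self-supervised methods are trained at scale by stochastic gradient descent (SGD) on a mini-batch loss. Chapman et al. (2024) gave an unconstrained loss with unbiased gradients, which permits a batch size $M$ far below the representation dimension $K$. We determine what such small batches cost, measured by the asymptotic variance of the weights placed on irrelevant features.

Consider any sufficiently regular loss of a batch of two-view representations, biased or not. At any nondegenerate local minimum with Gaussian representations, we show that this variance is at least $R_0+R_1/(M+1)$. Here $R_0$ is the value for full-batch CCA, and $R_1$ is an explicit function of the canonical correlations. When the correlations are spread out and bounded away from zero, the variance is therefore inflated by a factor of order $1+K/M$, and the loss of Chapman et al. is optimal up to a constant for linear Gaussian CCA.

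For unbiased losses built from second moments, the bound improves to $R_0+R_1/(M-1)$. It also extends, with a fourth-moment factor, to non-Gaussian representations. Finally, we construct unbiased losses that approach this exact value for linear Gaussian CCA with distinct correlations.

## 1 Introduction

CCA seeks representations of two views that are strongly correlated with each other and have uncorrelated components. The second requirement is a property of the whole distribution, which makes it awkward to enforce on a mini-batch. Applying the Deep CCA objective (Andrew et al., 2013) to each batch gives biased gradients, and the batch covariances are singular when $M<K$.

Chapman et al. (2024) removed the bias. Their Eckart–Young (EY) loss is a quadratic polynomial in the covariances of the representations. Its population minimizers do not depend on the batch size, and it trains successfully with $M<K$. This leaves open whether a well-designed loss can make small batches as efficient as large ones.

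We show that in general it cannot. A weak component can always raise its correlation by copying a stronger one. At a local minimum, the loss must therefore have enough curvature to prevent each of these $K(K-1)/2$ moves. That curvature is computed from the batch, so it adds noise to the gradient. The noise terms required by different pairs of components are orthogonal, so they cannot cancel.

Section 2 defines the class of losses and the measure of efficiency. Section 3 contains our results:

- a lower bound for arbitrary losses with Gaussian representations;
- a lower bound for unbiased moment losses with general representations;
- a construction showing that the second bound has the exact constant for linear Gaussian CCA with distinct correlations;
- an exact formula for the efficiency of the EY loss in the linear Gaussian model.

The lower bounds allow deep encoders and trainable projectors, and they hold even if the loss is designed with full knowledge of the data distribution. They concern two views and the asymptotic regime of many SGD steps. They do not cover penalties on the encoder weights, stop-gradient rules or running averages.

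## 2 A unified approach to mini-batch losses

Let $X^{(1)},X^{(2)}$ be two views, with mean-zero representations $Z^{(i)}=f^{(i)}(X^{(i)};\theta^{(i)})\in\mathbb R^K$. We assume that each encoder ends in a linear layer. Write $z=(Z^{(1)},Z^{(2)})\in\mathbb R^{2K}$ and $\Gamma=\operatorname{Var}(z)$. A batch $\mathbf Z$ has $M$ independent rows $z_1,\dots,z_M$.

In the *linear Gaussian model*, the encoders are linear and $(X^{(1)},X^{(2)})$ is a centred Gaussian vector with positive definite covariance.

### 2.1 Background: the Eckart–Young loss

Define

$$V=\operatorname{Var}(Z^{(1)})+\operatorname{Var}(Z^{(2)}),\qquad C=\operatorname{Cov}(Z^{(1)},Z^{(2)})+\operatorname{Cov}(Z^{(2)},Z^{(1)}).$$

The EY objective is $-2\operatorname{tr}C+\|V\|_F^2$. For even $M$, it is estimated from two halves $\mathbf Z',\mathbf Z''$ of the batch by

$$\ell_{\rm EY}=-2\operatorname{tr}\hat C[\mathbf Z']+\langle\hat V[\mathbf Z'],\hat V[\mathbf Z'']\rangle_F. \tag{1}$$

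Since the mean is known to be zero, hats denote uncentred empirical second moments.

### 2.2 The family of batch losses

A **batch loss** is a function $\ell(\mathbf Z;\phi)$ that is locally Lipschitz in $\mathbf Z$. The optional trainable parameters $\phi$ may describe a projector or a temperature. With their usual stabilizing constants, VICReg, Barlow Twins, InfoNCE and mini-batch Deep CCA are all batch losses.

A **moment loss** is a batch loss of the form $p(z_1z_1^\top,\dots,z_Mz_M^\top;\phi)$, where $p$ is affine in each of its $M$ matrix arguments. For every distribution, it is an unbiased estimate of $p(\Gamma,\dots,\Gamma;\phi)$. Examples are (1) and the U-statistic of any polynomial in $\Gamma$ of degree at most $M$.

We work under one of two assumptions at the point of interest.

- **(G)** The vector $z$ is Gaussian, and $\ell$ and $\nabla_{\mathbf Z}\ell$ are square-integrable.
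- **(M)** The loss is a moment loss, $M\ge2$, and $z$ has finite fourth moments.

### 2.3 Measuring efficiency

An encoder has to learn to ignore irrelevant inputs. Give the last layer of each encoder $d\ge1$ additional standard Gaussian features $\xi^{(i)}$, independent of each other and of the views:

$$Z^{(i)}=f^{(i)}(X^{(i)};\theta^{(i)})+W^{(i)\top}\xi^{(i)},\qquad W^{(i)}\in\mathbb R^{d\times K}.$$

The correct value is $W=0$. We measure error by the noise-to-signal ratio

$$\operatorname{err}=\tfrac12\sum_{i=1}^2\operatorname{tr}\big(\operatorname{Var}(f^{(i)})^{-1}W^{(i)\top}W^{(i)}\big).$$

Gaussian CCA in dimension $K+d$ with a rank-$K$ cross-covariance has this form after a change of basis. In that model, $\operatorname{err}$ is the sum of squared tangents of the principal angles to the canonical subspace, averaged over the views.

**Definition 2.1 (Regular minimum and risk).** A *regular minimum* is a local minimum of $\mathbb E\ell$ at which $W=0$, $\Gamma\succ0$, and the Hessian in $W$ is positive definite. Let $H^{(i)}$ be the Hessian in one row of $W^{(i)}$, and let $N^{(i)}$ be the covariance of the stochastic gradient in that row. The *risk* is

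$$R(\ell)=\frac M2\sum_{i=1}^2\operatorname{tr}\Big(\operatorname{Var}(Z^{(i)})^{-1}(H^{(i)})^{-1}N^{(i)}(H^{(i)})^{-1}\Big). \tag{2}$$

**Interpretation:** $H^{-1}NH^{-1}$ is the usual sandwich covariance, which is the limiting covariance of averaged SGD (Polyak & Juditsky, 1992). Dereich & Kassing (2023, Theorem 2.6) prove this on the event of convergence to a smooth manifold of minima with positive definite normal Hessian. They assume suitable polynomially decaying steps and burn-in, and uniformly square-integrable noise whose conditional covariance converges.

Flipping the sign of one feature shows that its row of $W$ decouples from all other parameters, in both the Hessian and the noise. So whenever that limit theorem applies, after $n$ fresh samples $n\cdot\operatorname{err}$ has a limit law with mean $d\,R(\ell)$. Thus $R$ is proportional to the number of samples that must be processed to reach a small target error.

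Our theorems are statements about (2), and their proofs do not use the limit theorem. Note that gradient accumulation leaves (2) unchanged, since it multiplies $M$ and divides $N^{(i)}$ by the same factor.

## 3 Novel bounds and objectives

Let $1>\rho_1\ge\dots\ge\rho_K$ be the canonical correlations between $Z^{(1)}$ and $Z^{(2)}$. At a regular minimum they are positive (Lemma A.1). Define

$$R_0=\sum_{l=1}^K\frac{1-\rho_l^2}{\rho_l^2},\qquad R_1=\sum_{k<l}\frac{(\rho_k-\rho_l)^2}{\rho_l^2\,g_{kl}},\qquad g_{kl}=1+\frac{(1-\rho_k\rho_l)^2}{1-\rho_l^2}\in(1,2].$$

The quantity $R_0$ is the corresponding asymptotic variance of full-batch sample CCA (Anderson, 1999).

### 3.1 A lower bound for every batch loss

**Theorem 3.1 (The price of small batches).** *Under (G), every regular minimum of every batch loss satisfies*

$$R(\ell)\ \ge\ R_0+\frac{R_1}{M+1}.$$

*Proof sketch: see Appendices A and B for full details.* Stationarity determines the first derivative of the population loss in $\Gamma$, up to a positive weight $w_l$ on each component. This derivative contributes curvature $-2w_l(\rho_k-\rho_l)$ along the path that adds a multiple of component $k$ to component $l$. At a minimum, the Hessian of $\ell$ in component $l$ must compensate by fluctuating with component $k$. Gaussian integration by parts and Bessel's inequality convert these fluctuations into a lower bound on the gradient noise. ∎

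Let $\tau^2=K^{-1}\sum_k(\rho_k-\bar\rho)^2$ be the variance of the correlations about their mean $\bar\rho$.

**Corollary 3.2 (Batch size must grow with dimension).** *Under (G), at a regular minimum,*

$$\frac{R(\ell)}{R_0}\ \ge\ 1+\frac{\rho_K^2\tau^2}{2}\cdot\frac K{M+1}.$$

*Proof.* Since $\sum_{k<l}(\rho_k-\rho_l)^2=K^2\tau^2$, we have $R_1\ge K^2\tau^2/2$. Also $R_0\le K/\rho_K^2$. ∎

If $\rho_K$ and $\tau$ stay bounded away from zero, matching full-batch efficiency up to a constant therefore requires $M=\Omega(K)$.

### 3.2 Application to Deep CCA without Gaussianity

Some assumption beyond regularity is necessary. For $\pm1$-valued representations, the loss $\sum_{m,j}(z_{mj}^2-1)^2$ has no gradient noise at all. For moment losses, however, fourth moments are enough. Let

$$\kappa=\inf_{S=S^\top\ne0}\frac{\operatorname{Var}(z^\top Sz)}{2\operatorname{tr}(S\Gamma S\Gamma)}.$$

This constant equals $1$ for Gaussian $z$. It is positive unless some nonzero quadratic form in $z$ is almost surely constant.

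**Theorem 3.3 (Moment losses).** *Under (M), every regular minimum satisfies*

$$R(\ell)\ \ge\ R_0+\frac{\kappa R_1}{M-1}.$$

The proof, in Appendix C, compares the first two terms of the Hoeffding decomposition with their Gaussian counterparts.

### 3.3 An objective that attains the bound

Introduce $K$ trainable scalars $t_l$, which will converge to the correlations at the optimum. For $\varepsilon>0$, set

$$b_{kl}=2\varepsilon+\sqrt{(t_k-t_l)^2+\varepsilon^2},\qquad \nu_l=\sqrt{(1-t_l^2)^2+\varepsilon^2},$$

$$\pi_{kl}=b_{kl}\,\frac{\nu_lV_{kl}^2+(V_{kl}-t_lC_{kl})^2}{\nu_l+(1-t_kt_l)^2},$$

$$h_l=e^{t_l/\varepsilon}\Big\{t_lV_{ll}-C_{ll}+\varepsilon\big[2(V_{ll}-1)^2-1\big]+\sum_{k<l}\pi_{kl}\Big\}. \tag{3}$$

For weights $\gamma_l>0$, the objective $\sum_l\gamma_lh_l$ is smooth, unconstrained and quadratic in the covariances. Estimate each linear term by its batch average, and each product of two moments by averaging over ordered pairs of distinct rows. This gives a moment loss $\ell_{\varepsilon,\gamma}$ for every $M\ge2$, computable in $O(MK^2)$ time.

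**Theorem 3.4 (Sharpness).** *Consider the linear Gaussian model with canonical correlations $\rho_1>\dots>\rho_K>\rho_{K+1}\ge0$. For every $M\ge2$ and $\eta>0$ there are $\varepsilon$ and $\gamma$ with the following properties.*

1. *The global minimizers of $\mathbb E\ell_{\varepsilon,\gamma}$ are exactly the top $K$ canonical pairs, in order and up to sign, with $V=I$ and $t_l=\rho_l$.*
2. *These minima are regular, and $R(\ell_{\varepsilon,\gamma})\le R_0+R_1/(M-1)+\eta$.*

Hence, in this model, the infimum of the risk over moment losses that recover the top-$K$ subspace is exactly

$$R_0+\frac{R_1}{M-1}.$$

By Theorem 3.1, allowing biased losses gains no more than adding two samples to the batch.

The proof is in Appendix D. Formula (3) does not involve the data distribution, but $\varepsilon$ and the ratios $\gamma_{l+1}/\gamma_l$ must be small in a way that depends on the spectrum. The objective is then poorly conditioned, so we offer it as a proof of sharpness and not as a practical method.

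### 3.4 How far the Eckart–Young loss can be improved

**Proposition 3.5 (Exact risk of EY).** *In the linear Gaussian model with $\rho_K>0$ and $M$ even, the global minima of the EY objective are regular, and*

$$R(\ell_{\rm EY})=\sum_{l=1}^K\frac1{\rho_l^2}\Big[2-\rho_l^2+\frac1M\sum_{k=1}^K(1+\mathbb 1_{k=l})\,\rho_k^2(1+\rho_k\rho_l)\Big].$$

*If $\tau>0$, this is at most $12/(\rho_K^2\tau^2)$ times the lower bound of Theorem 3.1.*

The proof is in Appendix E. When the correlations are spread out and bounded away from zero, EY has the optimal dependence on both $K$ and $M$.

When the correlations cluster, EY can be improved by an unbounded factor, because it pays $\rho_k^2$ for each pair where only $(\rho_k-\rho_l)^2$ is needed. For example, as distinct correlations all tend to $1$, the optimal risk tends to $0$ while $R(\ell_{\rm EY})\ge K$.

### 3.5 Application to self-supervised learning

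Suppose the views are i.i.d. augmentations of one datum, and the encoders share all weights, including $W$. Define $R_{\rm tied}=M\operatorname{tr}(\operatorname{Var}(Z^{(1)})^{-1}H^{-1}NH^{-1})$, where $H$ and $N$ refer to a row of the shared $W$.

**Proposition 3.6 (Tied weights).** *In this setting, Theorems 3.1 and 3.3 hold with $2R_{\rm tied}$ in place of $R$.*

The factor $2$ reflects that each datum supplies two independent copies of the irrelevant features. The proof is in Appendix F.

**Remark 3.7 (The cost comes from minimization).** Replace $\|V\|_F^2$ in the EY objective by $2\langle\Theta,V\rangle-\|\Theta\|_F^2$, and *maximize* over $\Theta$. Gradient ascent in $\Theta$ maintains a running average of $\hat V$. At the CCA saddle point, the calculation in Appendix E shows that expression (2) equals $R_0$ for every $M$. The assumption of a local minimum therefore cannot be weakened to stationarity.

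## 4 Related Work

**Stochastic CCA:** Gao et al. (2019) and Bhatia et al. (2018) analyse streaming CCA. Minimax lower bounds, such as those of Gao et al. (2019) and Ma & Li (2020), apply to all estimators and so do not involve a batch size. To our knowledge, there is no earlier lower bound that separates all mini-batch losses from full-batch CCA.

**Deep CCA:** Wang et al. (2016) analyse the mini-batch approximation of the Deep CCA objective. Wang et al. (2015) use running covariance estimates, and Yan et al. (2026) use running and cross-batch estimates for correlation losses. The closest work is Chapman et al. (2024), who prove unbiasedness and the absence of spurious local minima for linear EY. They do not study its statistical efficiency.

**Self-Supervised Learning:** The spectral contrastive loss (HaoChen et al., 2021) is also unbiased. The need for large batches has been attributed to gradient bias (Chen et al., 2022), and batching can change the minimizers of contrastive losses (Lee et al., 2025). Variance has been calculated for particular losses, including noise-contrastive estimation (Gutmann & Hyvärinen, 2012) and sampled softmax (Sabitov et al., 2026). Our bounds optimize over the loss itself.

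**Techniques:** Ranking estimating equations by sandwich variance goes back to Godambe (1960). We use Gaussian integration by parts (Stein, 1981) and the decomposition of Hoeffding (1948). It is known from excited-state computation that an orthogonality penalty must exceed the relevant eigenvalue gap (Higgott et al., 2019). Our shear argument extends that observation to arbitrary losses and converts it into a variance bound. Decreasing weights are a standard way to order components (Brockett, 1991).

## 5 A worked example

We evaluate the formulas for a Gaussian model in which half of the $K$ correlations equal $0.9$ and half equal $0.3$. No simulations are involved. Here $R_1/R_0\approx0.122K$, and each entry is a ratio to the full-batch risk $R_0$.

| $K$ | $M$ | Lower bound, any loss | Lower bound, moment losses | EY |
|---|---|---|---|---|
| 50 | 20 | 1.29 | 1.32 | 3.96 |
| 512 | 32 | 2.89 | 3.01 | 13.39 |
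| 2048 | 256 | 1.97 | 1.98 | 7.79 |
| 2048 | 32 | 8.57 | 9.05 | 46.96 |

**Observations:** At $K=50$ the unavoidable cost is small, which is consistent with the successful small-batch experiments of Chapman et al. (2024). At $K=2048$ and $M=32$, every loss covered by Theorem 3.1 has more than eight times the full-batch risk. In each row, no such loss improves on EY by more than a factor of $5.5$.

## 6 Conclusion

Unbiased gradients make the minimizer independent of the batch size, but they do not do the same for the accuracy of SGD. For linear Gaussian CCA with distinct correlations, the best risk of a moment loss is exactly $R_0+R_1/(M-1)$, and biased losses can do only slightly better.

Two questions remain open. The first is whether a well-conditioned loss without spurious local minima can approach the exact constant. The second is how the bound depends on the number of views.

## References

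- Anderson, T. W. (1999). Asymptotic theory for canonical correlation analysis. *J. Multivariate Anal.* 70.
- Andrew, G., Arora, R., Bilmes, J., Livescu, K. (2013). Deep canonical correlation analysis. *ICML*.
- Bhatia, K., Pacchiano, A., Flammarion, N., Bartlett, P., Jordan, M. (2018). Gen-Oja: A two-time-scale approach for streaming CCA. arXiv:1811.08393.
- Brockett, R. W. (1991). Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.* 146.
- Chapman, J., Wells, L., Lawry Aguila, A. (2024). Unconstrained stochastic CCA: Unifying multiview and self-supervised learning. *ICLR*. arXiv:2310.01012.
- Chen, C., et al. (2022). Why do we need large batchsizes in contrastive learning? A gradient-bias perspective. *NeurIPS*.
- Dereich, S., Kassing, S. (2023). Central limit theorems for stochastic gradient descent with averaging for stable manifolds. *Electron. J. Probab.* 28. Numbering as in arXiv:1912.09187.
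- Gao, C., Garber, D., Srebro, N., Wang, J., Wang, W. (2019). Stochastic canonical correlation analysis. *JMLR* 20.
- Godambe, V. P. (1960). An optimum property of regular maximum likelihood estimation. *Ann. Math. Statist.* 31.
- Gutmann, M., Hyvärinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR* 13.
- HaoChen, J., Wei, C., Gaidon, A., Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
- Higgott, O., Wang, D., Brierley, S. (2019). Variational quantum computation of excited states. *Quantum* 3.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- Lee, C., Lim, S., Lee, K., Sohn, J. (2025). On the similarities of embeddings in contrastive learning. arXiv:2506.09781.
- Ma, Z., Li, X. (2020). Subspace perspective on canonical correlation analysis: Dimension reduction and minimax rates. *Bernoulli* 26.
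- Polyak, B., Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- Sabitov, A., Volkov, D., Zaytsev, A. (2026). Batch size or negatives? A selection rule for memory-constrained recommender training. arXiv:2608.11061.
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- Wang, W., Arora, R., Livescu, K., Bilmes, J. (2016). On deep multi-view representation learning: Objectives and optimization. arXiv:1602.01024.
- Wang, W., Arora, R., Livescu, K., Srebro, N. (2015). Stochastic optimization for deep CCA via nonlinear orthogonal iterations. *Allerton*.
- Yan, J., Miao, Y., Yu, P., Huang, J. (2026). B2P-Corr: Batch-to-population gradient estimators for non-decomposable correlation losses. arXiv:2610.38171.

## Appendix A: A normal form at a regular minimum

Freeze $\phi$ at its value at the minimum. Let $F(\Gamma')$ be the expected loss when the rows have covariance $\Gamma'$.

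Under (M), $F$ is a polynomial. Under (G), we take the rows to be $\mathcal N(0,\Gamma')$. Near $\Gamma$, the density ratio of the batch is a smooth $L^2$-valued function of $\Gamma'$. Since $\ell\in L^2$, the function $F$ is smooth there, and we may differentiate the density under the expectation.

Write

$$P=2\nabla F(\Gamma)=\begin{pmatrix}P_1&-J\\-J^\top&P_2\end{pmatrix}.$$

Turning on $W$ adds $W^{(i)\top}W^{(i)}$ to the $i$th diagonal block of $\Gamma$, so $H^{(i)}=P_i$.

Let $G^{(i)}=\nabla_{\mathbf Z^{(i)}}\ell\in\mathbb R^{M\times K}$. The stochastic gradient in a row of $W^{(i)}$ is $G^{(i)\top}$ applied to an independent standard Gaussian vector. Hence $N^{(i)}=\mathbb E[G^{(i)\top}G^{(i)}]$.

We may replace $Z^{(i)}$ by $A^\top Z^{(i)}$, with $A$ invertible, and absorb the inverse map into $\ell$. This sends

$$\operatorname{Var}\mapsto A^\top\operatorname{Var}A,\qquad H\mapsto A^{-1}HA^{-\top},\qquad N\mapsto A^{-1}NA^{-\top}.$$

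It therefore preserves $R$. It also preserves (G), (M) and $\kappa$.

**Lemma A.1 (Normal form).** *At a regular minimum, $\rho_K>0$. There are coordinates in each view, and $D=\operatorname{diag}(w_l)\succ0$, such that with $\Lambda=\operatorname{diag}(\rho_l)$,*

$$\Gamma=\begin{pmatrix}I&\Lambda\\\Lambda&I\end{pmatrix},\qquad P=\begin{pmatrix}D\Lambda&-D\\-D&D\Lambda\end{pmatrix}.$$

*If $G_l\in\mathbb R^{2M}$ is the gradient of $\ell$ in the $l$th component of both views, then*

$$R(\ell)=\frac M2\sum_l\frac{\mathbb E\|G_l\|^2}{w_l^2\rho_l^2}. \tag{4}$$

*Proof.* Canonical coordinates give the stated $\Gamma$. For any block-diagonal $A$, the final linear layers realize the path $(I+tA)^\top\Gamma(I+tA)$. The derivative of $F$ along it at $t=0$ is $\operatorname{tr}(P\Gamma A)$. So the diagonal blocks of $P\Gamma$ vanish:

$$P_1=J\Lambda,\qquad P_2=J^\top\Lambda.$$

Since $P_1\succ0$, the matrix $\Lambda$ is invertible. Symmetry of $P_1$ and $P_2$ gives $J\Lambda=\Lambda J^\top$ and $J^\top\Lambda=\Lambda J$. Therefore

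$$J\Lambda^2=\Lambda J^\top\Lambda=\Lambda^2J,$$

and $J$ commutes with the positive square root $\Lambda$ of $\Lambda^2$. It follows that $\Lambda J=\Lambda J^\top$, so $J$ is symmetric.

One orthogonal matrix commuting with $\Lambda$, applied to both views, now turns $J$ into a diagonal matrix $D$. Its entries are positive because $D\Lambda\succ0$. Substitution in (2) gives (4). ∎

**Sum and difference coordinates.** For each $l$, collect the values $(Z_l^{(1)}\pm Z_l^{(2)})/\sqrt2$ over the batch into $y_l\in\mathbb R^{2M}$. From now on, $i$ and $j$ index pairs $(m,\pm)$.

This change of coordinates is orthogonal, so it preserves $\|G_l\|$. All entries of $y_1,\dots,y_K$ are uncorrelated, and the $\pm$ entries of $y_l$ have variance $1\pm\rho_l$. The corresponding diagonal entries of $P$ are

$$P_{l,\pm}=w_l(\rho_l\mp1). \tag{5}$$

## Appendix B: Proof of Theorem 3.1

Under (G), the vectors $y_1,\dots,y_K$ are independent. Fix $l$, and write $y=y_l$, $w=w_l$ and $\Sigma=\operatorname{Var}(y)=\operatorname{diag}(\sigma_i)$. For symmetric matrices, define

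$$\|A\|_\Sigma^2=\sum_{i,j}A_{ij}^2\,\frac{\sigma_i+\sigma_j}2.$$

The main object is the random symmetric matrix

$$\Omega=\mathbb E\big[\ell\cdot(\Sigma^{-1}yy^\top\Sigma^{-1}-\Sigma^{-1})\ \big|\ (y_k)_{k\ne l}\big].$$

It is square-integrable by the conditional Cauchy–Schwarz inequality. For polynomial $\ell$, integrating by parts twice shows that it is the conditional expectation of $\nabla_y^2\ell$. Put

$$\bar\Omega=\mathbb E\Omega,\qquad \Omega_k=\mathbb E[\Omega\mid y_k]-\bar\Omega.$$

**Step 1: the gradient noise dominates $\Omega$.** Gaussian integration by parts gives

$$\mathbb E\big[(G_l)_i\,y_j\mid(y_k)_{k\ne l}\big]=\Omega_{ij}\sigma_j.$$

The coordinates $y_j/\sqrt{\sigma_j}$ of $y$ are conditionally orthonormal. Bessel's inequality and the symmetry of $\Omega$ therefore give $\mathbb E\|G_l\|^2\ge\mathbb E\|\Omega\|_\Sigma^2$.

By independence, $\bar\Omega$ and the $\Omega_k$ are projections of $\Omega$ onto mutually orthogonal subspaces. Hence

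$$\mathbb E\|G_l\|^2\ \ge\ \|\bar\Omega\|_\Sigma^2+\sum_{k<l}\mathbb E\|\Omega_k\|_\Sigma^2. \tag{6}$$

**Step 2: stationarity controls $\bar\Omega$.** Differentiate the Gaussian density in the common variance of the $\pm$ entries of $y$. With (5), this gives

$$\sum_{m=1}^M\bar\Omega_{(m,\pm),(m,\pm)}=w(\rho_l\mp1). \tag{7}$$

Keeping only the diagonal of $\bar\Omega$ and applying Cauchy–Schwarz,

$$\|\bar\Omega\|_\Sigma^2\ge\frac{w^2}M\Big[(1-\rho_l)^2(1+\rho_l)+(1+\rho_l)^2(1-\rho_l)\Big]=\frac{2w^2(1-\rho_l^2)}M. \tag{8}$$

**Step 3: minimality forces $\Omega$ to fluctuate.** Fix $k<l$. Write $a=y_k$, let $s_i$ be the variances of its entries, and put $Q=aa^\top-\operatorname{diag}(s_i)$.

The shear $y\mapsto y+ta$ adds $t$ times component $k$ to component $l$ in both views, so the final layers realize it. Its density ratio is

$$\exp\big(t\,a^\top\Sigma^{-1}y-\tfrac12t^2a^\top\Sigma^{-1}a\big).$$

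The second derivative of the expected loss at $t=0$ is therefore $\mathbb E[a^\top\Omega a]$, and this is nonnegative at a local minimum. By (7),

$$\sum_i\bar\Omega_{ii}s_i=w\big[(\rho_l-1)(1+\rho_k)+(\rho_l+1)(1-\rho_k)\big]=-2w(\rho_k-\rho_l).$$

Since $\mathbb E[a^\top\Omega a]=\sum_i\bar\Omega_{ii}s_i+\mathbb E\langle\Omega_k,Q\rangle_F$, we obtain

$$\mathbb E\langle\Omega_k,Q\rangle_F\ \ge\ 2w(\rho_k-\rho_l). \tag{9}$$

**Step 4: the size of the fluctuation.** Cauchy–Schwarz in (9) gives

$$4w^2(\rho_k-\rho_l)^2\le\mathbb E\|\Omega_k\|_\Sigma^2\ \sum_{i,j}\frac{2\,\mathbb EQ_{ij}^2}{\sigma_i+\sigma_j}. \tag{10}$$

Here $\mathbb EQ_{ij}^2=(1+\mathbb 1_{i=j})s_is_j$. For a fixed ordered pair of rows, the sum over the four choices of signs is

$$\sum_{\pm,\pm}\frac{2s_is_j}{\sigma_i+\sigma_j}=\frac{(1+\rho_k)^2}{1+\rho_l}+\frac{(1-\rho_k)^2}{1-\rho_l}+2(1-\rho_k^2)=2g_{kl}. \tag{11}$$

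There are $M^2$ ordered pairs of rows, and the extra terms with $i=j$ contribute at most $2Mg_{kl}$. The sum in (10) is thus at most $2M(M+1)g_{kl}$, so

$$\mathbb E\|\Omega_k\|_\Sigma^2\ \ge\ \frac{2w^2(\rho_k-\rho_l)^2}{M(M+1)g_{kl}}. \tag{12}$$

Substituting (8) and (12) into (6), and then into (4), proves the theorem. ∎

## Appendix C: Proof of Theorem 3.3

Use the coordinates of Lemma A.1, and put $\zeta_m=z_mz_m^\top-\Gamma$. A moment loss expands as

$$\ell=\sum_{S\subseteq[M]}L_S\big((\zeta_m)_{m\in S}\big),$$

with each $L_S$ multilinear. Let $\ell_r$ collect the terms with $|S|=r$.

**Reduction to Gaussian rows.** Fix a row $m$. If $S\ne S'$ both contain $m$, some $n\ne m$ lies in exactly one of them. Since $\zeta_n$ is centred and independent of the other rows, the gradients of $L_S$ and $L_{S'}$ in row $m$ are orthogonal in $L^2$, coordinate by coordinate. Therefore

$$\mathbb E\|G_l\|^2\ \ge\ \mathbb E\|\nabla_{y_l}\ell_1\|^2+\mathbb E\|\nabla_{y_l}\ell_2\|^2.$$

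The first term depends on the distribution only through $\Gamma$.

By the same orthogonality, the second is a sum of terms $\mathbb E(z_m^\top b(\zeta_n))^2$ with $n\ne m$ and $b$ linear. Each equals $\mathbb E\|\Gamma^{1/2}b(\zeta_n)\|^2$, which is a sum of variances of quadratic forms in $z_n$. For Gaussian $z$, the variance of $z^\top Sz$ is $2\operatorname{tr}(S\Gamma S\Gamma)$. Writing $\mathbb E_0$ for expectation with $\mathcal N(0,\Gamma)$ rows, the definition of $\kappa$ gives

$$\mathbb E\|G_l\|^2\ \ge\ \mathbb E_0\|\nabla_{y_l}\ell_1\|^2+\kappa\,\mathbb E_0\|\nabla_{y_l}\ell_2\|^2. \tag{13}$$

**The Gaussian calculation.** The population function of $\ell_0+\ell_1+\ell_2$ agrees with $F$ to second order at $\Gamma$. It therefore satisfies (5) and has nonnegative second derivative along every shear. Define $\Omega$ for this truncated loss under $\mathbb E_0$. Then (7), (8) and (9) hold.

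The Hessian of $\ell_1$ is constant. In the Hessian of $\ell_2$, the block for row $m$ is linear in $(\zeta_n)_{n\ne m}$, and the block for distinct rows $m,n$ is bilinear in $z_m,z_n$. Both have mean zero. So $\ell_1$ contributes $\bar\Omega$, and $\ell_2$ contributes $\Omega-\bar\Omega$. Step 1, applied to each separately, gives

$$\mathbb E_0\|\nabla_{y_l}\ell_1\|^2\ge\|\bar\Omega\|_\Sigma^2,\qquad \mathbb E_0\|\nabla_{y_l}\ell_2\|^2\ge\sum_{k<l}\mathbb E_0\|\Omega_k\|_\Sigma^2.$$

Moreover, the block of $\Omega_k$ for row $m$ does not depend on row $m$, while the same block of $Q$ is centred and depends only on row $m$. These blocks contribute nothing to (9).

We may therefore restrict the sum in (10) to the $M(M-1)$ ordered pairs of distinct rows. By (11), this proves (12) with $M-1$ in place of $M+1$. Combining it with (8), (13) and (4) completes the proof. ∎

## Appendix D: Proof of Theorem 3.4

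Count the irrelevant features among the inputs, and let $u_l$ stack the weights of component $l$ in both views. In a normalized eigenbasis of the CCA generalized eigenvalue problem (Chapman et al., 2024, Section 2.2),

$$V_{kl}=u_k^\top u_l,\qquad C_{kl}=u_k^\top\operatorname{diag}(\mu)\,u_l.$$

Here $\mu_j=\rho_j$ for $j\le K$, and $\mu_j<\rho_K$ for $j>K$. Call $(u_l,t_l)=(\pm e_l,\rho_l)$ the *target* for component $l$.

### D.1 One component at a time

**Lemma D.1.** *Suppose components $1,\dots,l-1$ are at their targets. Then $h_l$ is minimized exactly at the target for component $l$. Its value there is $-\varepsilon e^{\rho_l/\varepsilon}$, and its Hessian in $(u_l,t_l)$ is positive definite.*

*Proof.* Write $u_l=\alpha$, $v=\|\alpha\|^2$ and $x=(t_l-\rho_l)/\varepsilon$. For $k<l$ we have $C_{kl}=\rho_kV_{kl}$, and so $\pi_{kl}=b_{kl}\alpha_k^2$. The expression in braces in (3) becomes

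$$\sum_jc_j\alpha_j^2+\varepsilon\big[2(v-1)^2-1\big].$$

Its coefficients satisfy

$$c_k=t_l-\rho_k+b_{kl}>2\varepsilon\quad(k<l),\qquad c_l=\varepsilon x,\qquad c_j=t_l-\mu_j>\varepsilon x\quad(j>l).$$

If $x\ge2$, the expression is at least $\varepsilon(2v^2-2v+1)>0$. If $x<2$, then $c_l$ is the unique smallest coefficient, and

$$\frac{h_l}{\varepsilon e^{\rho_l/\varepsilon}}\ \ge\ e^x\big[xv+2(v-1)^2-1\big]\ \ge\ e^x\big[x-x^2/8-1\big]. \tag{14}$$

The last function has derivative $e^xx(6-x)/8$. Its unique minimum on $x<2$ is $-1$, attained at $x=0$. Equality throughout forces $v=1$ and $\alpha=\pm e_l$.

Near the target, use the coordinates $x$, $q=v-1$ and $(\alpha_j)_{j\ne l}$. The quadratic part of the left side of (14) is

$$x^2/2+xq+2q^2+\sum_{j\ne l}c_j\alpha_j^2/\varepsilon,$$

with the $c_j>0$ evaluated at $x=0$. This form is positive definite. ∎

### D.2 Combining the components

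For arbitrary values of the earlier components, $\pi_{kl}\ge0$ and $C_{ll}\le V_{ll}=v$. Hence

$$h_l\ \ge\ e^{t_l/\varepsilon}\big\{(t_l-1)v+\varepsilon[2(v-1)^2-1]\big\}.$$

Apply the calculation above with $\rho_l$ replaced by $1$. The right side is bounded below and is positive for large $t_l$. Its infimum over $v$ tends to $0$ as $t_l\to-\infty$, and it is coercive in $v$ for bounded $t_l$. So, for any $c>0$, the condition $h_l\le-c$ confines $(u_l,t_l)$ to a fixed compact set.

We now choose $\gamma_1,\gamma_2,\dots$ in turn. We show by induction that $F_l=\sum_{k\le l}\gamma_kh_k$ has positive definite Hessian at the targets, and that all its minimizing sequences approach the set of targets. The statement is empty for $F_0=0$.

Let stars denote values at the targets, and consider the sublevel set

$$\mathcal S_\gamma=\{F_{l-1}+\gamma h_l\le F_{l-1}^*+\gamma h_l^*+\gamma^2\}.$$

On $\mathcal S_\gamma$ we have $F_{l-1}\le F_{l-1}^*+O(\gamma)$, because $h_l$ is bounded below. We also have $h_l\le h_l^*+\gamma$, because $F_{l-1}\ge F_{l-1}^*$.

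As $\gamma\to0$, the first inequality drives the earlier components to their targets. Since $h_l^*<0$, the second keeps component $l$ in a compact set, and Lemma D.1 identifies its limit points. Thus $\mathcal S_\gamma$ shrinks to the finite set of targets.

Each target is stationary for $h_l$ in *all* variables. Indeed, the earlier components enter only through the $\pi_{kl}$, which are quadratic forms in quantities that vanish there.

On small fixed balls around the targets, the Hessian of $F_{l-1}$ in the earlier components is uniformly positive definite. So is the Hessian of $h_l$ in component $l$, and the full Hessian of $h_l$ is bounded. By the Schur complement criterion, $F_{l-1}+\gamma h_l$ is strongly convex on each ball for all small $\gamma>0$.

Choose $\gamma_l$ so small that this holds and $\mathcal S_{\gamma_l}$ lies inside the balls. This completes the induction and proves part 1. Each $\gamma_l$ can be taken arbitrarily small relative to the earlier weights.

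### D.3 The risk

At the targets, $W=0$ and each $Z_l^{(i)}$ has variance $1/2$. Rescale to unit variance. The differential of the objective in the covariances is

$$\sum_lw_l(\rho_l\,dV_{ll}-dC_{ll}),\qquad w_l=\gamma_le^{\rho_l/\varepsilon}.$$

This is the normal form of Lemma A.1 with these weights. In particular, the minima are regular.

In the notation of Appendix C, the loss is exactly $\ell_0+\ell_1+\ell_2$, and the gradients of the last two terms are orthogonal. The gradient of $\ell_1$ multiplies each $\pm$ entry of $y_l$ by $w_l(\rho_l\mp1)/M$. Hence

$$\mathbb E\|\nabla_{y_l}\ell_1\|^2=2w_l^2(1-\rho_l^2)/M. \tag{15}$$

Three kinds of terms in $\ell_2$ involve $y_l$:

- The variance penalty has a gradient of $L^2$ norm $O(\varepsilon w_l)$.
- Each $\pi_{lr}$ with $r>l$ has a gradient of $L^2$ norm $O(w_r)$, and $w_r/w_l\le\gamma_r/\gamma_l$.
- Each $\pi_{kl}$ with $k<l$ gives a leading contribution, computed next.

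The implied constants are uniform for $\varepsilon\le1$. Let $c_\pm$ be the covariance between the $\pm$ coordinates of components $k$ and $l$. Then $V_{kl}=(c_++c_-)/2$ and $C_{kl}=(c_+-c_-)/2$. With $t$ fixed at $\rho$ and $\varepsilon\to0$, the coefficients of $\pi_{kl}$ converge to those of

$$\frac{\rho_k-\rho_l}{g_{kl}}\Big[V_{kl}^2+\frac{(V_{kl}-\rho_lC_{kl})^2}{1-\rho_l^2}\Big]=\frac{\rho_k-\rho_l}{2g_{kl}}\Big[\frac{c_+^2}{1+\rho_l}+2c_+c_-+\frac{c_-^2}{1-\rho_l}\Big].$$

Put $a=y_k$. Define $(S_k)_{ij}=2a_ia_j/(\sigma_i+\sigma_j)$ when $i$ and $j$ lie in different rows, and $(S_k)_{ij}=0$ otherwise. The U-statistic of the last display is

$$\frac{\rho_k-\rho_l}{M(M-1)g_{kl}}\cdot\frac12\,y_l^\top S_ky_l.$$

By (11), $\mathbb E\|S_ky_l\|^2=\mathbb E\|S_k\|_\Sigma^2=2M(M-1)g_{kl}$. The matrices $S_k$ are centred, mutually independent and independent of $y_l$, so the vectors $S_ky_l$ are orthogonal in $L^2$.

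Taking $\varepsilon$ small, and then the ratios $\gamma_{l+1}/\gamma_l$ small, therefore makes $w_l^{-2}\,\mathbb E\|\nabla_{y_l}\ell_2\|^2$ arbitrarily close to

$$\sum_{k<l}\frac{2(\rho_k-\rho_l)^2}{M(M-1)g_{kl}}.$$

Together with (15) and (4), this proves part 2. ∎

## Appendix E: Proof of Proposition 3.5

Chapman et al. (2024, Appendix A.4 and Lemma C.1) show that, when $\rho_K>0$, the global minimizers are top-$K$ canonical variates, scaled so that up to a common rotation

$$\operatorname{Var}(Z^{(i)})=\Lambda/2,\qquad\operatorname{Cov}(Z^{(1)},Z^{(2)})=\Lambda^2/2.$$

The loss and the risk are invariant under that rotation. We have $V=\Lambda$ and $H^{(i)}=4\Lambda\succ0$, so the minima are regular. By symmetry between the views,

$$R=M\sum_l\frac{N^{(1)}_{ll}}{8\rho_l^3}. \tag{16}$$

The gradients of (1) in view 1, on the two halves of the batch, are

$$\tfrac4M\big(\mathbf Z'^{(1)}\hat V[\mathbf Z'']-2\mathbf Z'^{(2)}\big),\qquad \tfrac4M\,\mathbf Z''^{(1)}\hat V[\mathbf Z'].$$

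On a half-batch, Gaussian fourth moments give

$$\operatorname{Var}(\hat V_{kl})=(1+\mathbb 1_{k=l})\,\rho_k\rho_l(1+\rho_k\rho_l)/M.$$

Using independence of the halves,

$$N_{ll}^{(1)}=\frac8M\Big[\frac{\rho_l}2(4-3\rho_l^2)+\frac{\rho_l}2\rho_l^2+\sum_k\rho_k\operatorname{Var}(\hat V_{kl})\Big].$$

Substitution in (16) gives the stated formula.

The formula is at most $2K\rho_K^{-2}\big(1+(K+1)/M\big)$. On the other hand, $R_0\ge\sum_l(1-\rho_l)^2\ge K\tau^2$ and $R_1\ge K^2\tau^2/2$. So

$$R_0+\frac{R_1}{M+1}\ \ge\ K\tau^2\Big(1+\frac K{2(M+1)}\Big).$$

For $M\ge2$ we have $(K+1)/M\le3K/(M+1)$, which gives the factor $12/(\rho_K^2\tau^2)$. ∎

For Remark 3.7, the saddle point has $\Theta=\Lambda$ and again $H^{(i)}=4\Lambda$. The gradient in view 1, using the whole batch, is $\frac4M(\mathbf Z^{(1)}\Lambda-\mathbf Z^{(2)})$. Hence $N_{ll}^{(1)}=8\rho_l(1-\rho_l^2)/M$, and (16) equals $R_0$.

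## Appendix F: Proof of Proposition 3.6

With i.i.d. augmentations and tied weights, the two representations have the same variance. Their cross-covariance is the variance of their common conditional mean, so it is positive semidefinite. One change of coordinates, shared by both views, therefore puts $\Gamma$ in the form of Lemma A.1.

Stationarity under shared linear maps gives

$$H=P_1+P_2=(J+J^\top)\Lambda.$$

Since $H$ is symmetric and positive definite, $\Lambda$ is invertible and commutes with $J+J^\top$. After a shared rotation, $J+J^\top=2\operatorname{diag}(w_l)$ with every $w_l>0$.

The $2\times2$ block of $P$ for component $l$ has trace $2w_l\rho_l$ and off-diagonal entry $-w_l$. So (5) still holds. Also $N=N^{(1)}+N^{(2)}$, because the irrelevant features of the two views are independent. Consequently,

$$2R_{\rm tied}=\frac M2\sum_l\frac{\mathbb E\|G_l\|^2}{w_l^2\rho_l^2},$$

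which is the right side of (4).

Appendices B and C use only the form of $\Gamma$, identity (5), and shears that act identically on both views. They therefore apply unchanged. ∎
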